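\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\am}{\alpha_{\mathit{min}}}
\newcommand{\as}{\alpha_{\mathit{sess}}}
\newcommand{\sigl}{\sigma_{\mathit{lim}}}

\title{A short proof of the random centering limits for\\ Poisson bursts with on--off sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A workload model is considered in which sessions arrive at Poisson times and alternate between on and off while they last. The on--off autocovariance and the tail of the session lifetimes are assumed regularly varying, and lifetimes have finite mean. Rolls (2010) showed that, as first the arrival rate and then the time scale grow, the randomly centered workload tends to fractional Brownian motion in one range of tail indices and to Brownian motion in another. Both results are derived here from the characteristic function of a Poisson sum and Karamata's theorem. Their weak convergence versions also receive short proofs, the main step being to sort the jumps of each session by size and order of occurrence. No density or Lipschitz assumptions are used. When the arrival rate grows fast enough relative to the time scale, the same estimates allow the two limits to be taken together.

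\medskip\noindent
\textit{Key words and phrases.} Teletraffic, on--off process, Poisson shot noise, random centering, fractional Brownian motion.
\end{abstract}

\section{Introduction}

Long-range dependence in packet traffic is commonly explained by one of two workload models. In the on--off model, permanent sources alternate between heavy-tailed periods of work and rest [Taqqu, Willinger and Sherman (1997)]. In the infinite source Poisson model, sources arrive at Poisson times and work steadily through a heavy-tailed lifetime. Both lead to fractional Brownian motion (fBm) when the traffic intensity grows quickly compared with the time scale [Mikosch et al.\ (2002)].

In Rolls (2010) each Poisson session carries its own on--off process, and the workload is centered by its conditional mean given the start and end times of the sessions. With on--off tail index $\am\in(1,2)$ and lifetime tail index $\as\in(1,2)$, the limit is fBm with $H=(4-\am-\as)/2$ if $\am+\as<3$, and Brownian motion if $\am+\as>3$. The proof there begins with the instantaneous rate of work. Sessions are classified by the intervals in which they start and end, limit theorems for random sums from Rolls's thesis are applied to each class, and the limit is reassembled and integrated. Tightness of the rate comes from a fourth-moment expansion with 31 surviving terms, which are estimated using a Lipschitz condition on the lifetime distribution and a renewal density. Tightness for the second limit is treated separately in the two cases.

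Several general treatments of cumulative input are available. In Mikosch and Samorodnitsky (2007) the input is a marked point process, and fBm results from a central limit theorem combined with regular variation of the variance. In Kaj and Taqqu (2008) infinite source models are analyzed as Poisson integrals. The closest setting to the present one is that of Leipus, Pilipauskait\.e and Surgailis (2021), who allow Poisson shot noise with a general random pulse. They obtain Gaussian limits with $H>1/2$ for the finite-dimensional distributions, assuming a covariance asymptotic to a pure power, a Lyapunov condition and a power-law connection rate. Slowly varying factors and functional convergence are left open there.

The purpose of this paper is to prove all the limit theorems of Rolls (2010) by a shorter route, under the same regular variation hypotheses. There are three simplifications. First, each session is integrated before any limit is taken. The workload is then a compound Poisson sum with bounded, mean zero terms, and needs no classification of sessions, random-sum theory or Lyapunov estimate. Second, the $k$th jumps of a given size, collected over all sessions, form a Poisson process. The rate of work is therefore a rapidly convergent series of centered Poisson processes, and its tightness requires neither fourth moments nor smoothness of any distribution. Third, one linear bound on the variance gives tightness for the second limit in both cases.

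The tools of the first step are not new. The expansion of the characteristic function is the classical one for dense shot noise [Papoulis (1971)], used also by Kaj and Taqqu (2008) and Leipus, Pilipauskait\.e and Surgailis (2021). Passing from the variance to fBm is as in Taqqu, Willinger and Sherman (1997) and Mikosch and Samorodnitsky (2007). The covariance of this model and its analysis by Karamata's theorem are due to Rolls (2010), and are derived again below. No result of that paper is assumed.

Section~\ref{sec:back} fixes notation and states the textbook results that are used, and Section~\ref{sec:model} defines the model. The main theorems are stated and proved in Section~\ref{sec:main}, and their weak convergence versions in Section~\ref{sec:weak}. Section~\ref{sec:conc} has closing remarks.

\section{Background}\label{sec:back}

Let $\{W(t),t\ge0\}$ be a stationary, right-continuous on--off process, equal to 1 when on and 0 when off. Its on and off periods form two independent i.i.d.\ sequences of strictly positive variables with finite means. Write $\mu_W=\E[W(0)]$ and $r(u)=\operatorname{Cov}[W(0),W(u)]$. Heavy tails enter through the assumption
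\begin{equation}\label{eq:r}
r(u)\sim\frac{\sigl^2}{2}(3-\am)(2-\am)u^{1-\am}L_r(u)\qquad\text{as }u\to\infty,
\end{equation}
where $1<\am<2$, $\sigl^2>0$ and $L_r$ is slowly varying. This is hypothesis (2.2) of Rolls (2010), and sufficient conditions for it are given by Heath, Resnick and Samorodnitsky (1998). Only the product $\sigl^2L_r$ matters, so the value assigned to $\sigl^2$ plays no role.

Convergence of finite-dimensional distributions is denoted by $\mathcal L\lim$. Standard fBm $Z_H$ is the continuous mean zero Gaussian process with covariance $\frac12(s^{2H}+t^{2H}-|t-s|^{2H})$, so $Z_{1/2}$ is Brownian motion. Two standard facts suffice for the main theorems.

\medskip\noindent
\textit{Poisson sums} [Kingman (1993), Section 3.2]. For a Poisson process $\{\xi_i\}$ with finite mean measure $m$ and a real measurable function $f$,
\begin{equation}\label{eq:camp}
\E\exp\Bigl(\ii\sum_i f(\xi_i)\Bigr)=\exp\int(e^{\ii f}-1)\,dm.
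\end{equation}

\noindent
\textit{Karamata's theorem} [Bingham, Goldie and Teugels (1987), Propositions 1.5.8 and 1.5.10]. Let $g$ be locally integrable on $[0,\infty)$ with $g(u)\sim u^pL(u)$, where $L$ is slowly varying. As $T\to\infty$, the quantity $T^{p+1}L(T)/|p+1|$ is asymptotic to $\int_0^Tg$ if $p>-1$, and to $\int_T^\infty g$ if $p<-1$.

\medskip
The remaining facts are needed only in Section~\ref{sec:weak}. The space $C[0,\infty)$ has the topology of uniform convergence on compact sets, and $D[0,\infty)$ has the $J_1$ topology. For fixed $M$, let $\omega(g,\delta)$ be the supremum of $|g(t)-g(s)|$ over $s,t\in[0,M]$ with $|t-s|\le\delta$. Suppose the finite-dimensional distributions of processes $\eta_n$ converge.
\begin{itemize}
\item[(C)] If the $\eta_n$ are continuous and $\E[(\eta_n(t+h)-\eta_n(t))^4]\le Kh^2$ for all $t\ge0$, $0\le h\le1$ and large $n$, they converge weakly in $C[0,\infty)$ [Billingsley (1968), Theorem 12.3].
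\item[(D)] If the $\eta_n$ have paths in $D[0,\infty)$ and, for all $M,\varepsilon>0$,
\begin{equation}\label{eq:mod}
\lim_{\delta\to0}\limsup_{n\to\infty}\Pp\bigl(\omega(\eta_n,\delta)>\varepsilon\bigr)=0,
\end{equation}
they converge weakly in $D[0,\infty)$ to a continuous limit [Billingsley (1968), Theorem 15.5].
\item[(P)] If $\Pi$ is a unit rate Poisson process and $\lambda_n\to\infty$, then $(\Pi(\lambda_nt)-\lambda_nt)/\sqrt{\lambda_n}$ converges weakly to Brownian motion, and so satisfies (\ref{eq:mod}) [Billingsley (1968), Theorem 17.3].
\end{itemize}

\section{The model description}\label{sec:model}

Sessions start at the points $\tau_{n,i}$ of a Poisson process on $\mathbb R$ with rate $\lambda_n$, where $\lambda_n\to\infty$. Session $i$ has lifetime $V_i$ and carries a copy $W_i$ of $W$. The arrival process, the lifetimes and the on--off processes are mutually independent. The lifetimes have a common distribution $G$ with finite mean $\mu_V$ and tail
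\[
\bar G(u)=u^{-\as}L_V(u),
\]
where $L_V$ is slowly varying. Put
\[
\bar G_I(u)=\int_u^\infty\bar G(z)\,dz,\qquad \rho(u)=r(u)\bar G_I(u),\qquad Q(t)=2\int_0^t\!\!\int_0^z\rho(u)\,du\,dz.
\]
The function $\rho$ is bounded. The normalized, randomly centered rate of work and its integral are
\[
U_n(u)=\frac1{\sqrt{\lambda_n}}\sum_i[W_i(u)-\mu_W]\mathbf 1_{[\tau_{n,i},\tau_{n,i}+V_i)}(u),\qquad Y_n(t)=\int_0^tU_n(u)\,du.
\]
Thus $\sqrt{\lambda_n}\,Y_n(t)$ is the work done in $[0,t]$, less $\mu_W$ times the total session time in $[0,t]$.

The triples $\xi_{n,i}=(\tau_{n,i},V_i,W_i)$ form a Poisson process with mean measure $\lambda_n\nu$, where
\[
\nu(d\tau,dv,dw)=d\tau\,G(dv)\,\Pp(W\in dw),
\]
since independent marking preserves the Poisson property [Kingman (1993), Section 5.2]. A session that meets $[0,M]$ lies in $E_M=\{-v<\tau\le M\}$, and $\nu(E_M)=M+\mu_V$ is finite. Write $\nu(f)=\int f\,d\nu$ and $S_n(f)=\lambda_n^{-1/2}\sum_if(\xi_{n,i})$. Then
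\[
U_n(u)=S_n(x_u)\quad\text{and}\quad Y_n(t)=S_n(y_t),
\]
where the contributions of a single session are
\[
x_u(\tau,v,w)=[w(u)-\mu_W]\mathbf 1_{[\tau,\tau+v)}(u)\quad\text{and}\quad y_t=\int_0^tx_u\,du.
\]

\section{Main results}\label{sec:main}

The assumptions of Sections~\ref{sec:back} and~\ref{sec:model} are in force from now on.

\begin{theorem}\label{thm:fbm}
If $\as>1$ and $\am+\as<3$, then
\[
\mathcal L\lim_{T\to\infty}\mathcal L\lim_{n\to\infty}\frac{Y_n(Tt)}{T^H\sqrt{L_V(T)L_r(T)}}=\sigma Z_H(t),
\]
where $H=(4-\am-\as)/2$ and
\[
\sigma^2=\frac{\sigl^2(3-\am)(2-\am)}{(\as-1)(3-\am-\as)(4-\am-\as)}.
\]
\end{theorem}

\begin{theorem}\label{thm:bm}
If $\rho$ is integrable on $[0,\infty)$, and in particular if $\am+\as>3$, then
\[
\mathcal L\lim_{T\to\infty}\mathcal L\lim_{n\to\infty}\frac{Y_n(Tt)}{\sqrt T}=\sqrt{2c}\,Z_{1/2}(t),\qquad\text{where } c=\int_0^\infty r(u)\bar G_I(u)\,du.
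\]
\end{theorem}

These contain Theorems 4.1 and 4.2 of Rolls (2010). The condition $\as>1$ is implicit in the first of those, since a finite mean forces $\as\ge1$ and $\sigma^2$ is undefined at $\as=1$. Theorem~\ref{thm:bm} drops the restriction $\as<2$. As $\rho$ is eventually positive, it also covers the boundary $\am+\as=3$ when $c<\infty$.

The two theorems are proved together. Let $b(T)$ be the denominator in either one, and in the second set $H=1/2$ and $\sigma^2=2c$. In both cases $b$ is regularly varying with index $H$. One lemma is needed for each limit.

\subsection{Limit results for sums over sessions}

Let $\mathcal F$ be the vector space of bounded measurable functions $f$ that vanish outside some $E_M$ and satisfy $\nu(f)=0$.

\begin{lemma}\label{lem:clt}
For $f\in\mathcal F$,
\begin{equation}\label{eq:cf}
\E e^{\ii S_n(f)}=\exp\bigl(-\tfrac12\nu(f^2)+\Delta\bigr),\qquad\text{where }|\Delta|\le\frac{\|f\|_\infty\,\nu(f^2)}{6\sqrt{\lambda_n}}.
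\end{equation}
Hence the finite-dimensional distributions of $\{S_n(f),f\in\mathcal F\}$ converge to those of a mean zero Gaussian family with covariance $\nu(fg)$.
\end{lemma}

\begin{proof}
By (\ref{eq:camp}) the exponent is $\lambda_n\nu(e^{\ii f/\sqrt{\lambda_n}}-1)$. Now use $|e^{\ii z}-1-\ii z+z^2/2|\le|z|^3/6$ and $\nu(f)=0$. Since $S_n$ is linear, (\ref{eq:cf}) also gives the convergence of all joint characteristic functions.
\end{proof}

\subsection{Variance of the integrated process}

Clearly $|x_u|\le1$, and $\nu(x_u)=0$ because $W(u)$ has mean $\mu_W$. So $x_u$ and $y_t$ belong to $\mathcal F$. A session is alive at both $u$ and $u+h$, $h\ge0$, exactly when $\tau\le u$ and $v>u+h-\tau$. Therefore
\begin{equation}\label{eq:covx}
\nu(x_ux_{u+h})=r(h)\int_{-\infty}^u\bar G(u+h-\tau)\,d\tau=\rho(h),
\end{equation}
and by Fubini's theorem
\begin{equation}\label{eq:vary}
\nu\bigl((y_{t+h}-y_t)^2\bigr)=\int_0^h\!\!\int_0^h\rho(|u-u'|)\,du\,du'=Q(h).
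\end{equation}

\begin{lemma}\label{lem:var}
Under the hypotheses of either theorem, as $T\to\infty$,
\[
\frac{Q(T)}{b(T)^2}\to\sigma^2\qquad\text{and}\qquad T\int_0^T|\rho(u)|\,du=O\bigl(b(T)^2\bigr).
\]
\end{lemma}

\begin{proof}
Put $L=L_VL_r$. When $\as>1$, Karamata's theorem for $\bar G_I$ and (\ref{eq:r}) give
\begin{equation}\label{eq:rho}
\rho(u)\sim\frac{\sigl^2(3-\am)(2-\am)}{2(\as-1)}\,u^{2-\am-\as}L(u).
\end{equation}
In Theorem~\ref{thm:fbm} the right side is $\sigma^2H(2H-1)u^{2H-2}L(u)$, with $2H-2>-1$. By Karamata's theorem both $\int_0^T\rho$ and $\int_0^T|\rho|$ are asymptotic to $\sigma^2HT^{2H-1}L(T)$. Integrating once more, $Q(T)\sim\sigma^2T^{2H}L(T)$.

For Theorem~\ref{thm:bm}, note that $\am+\as>3$ implies $\as>1$, and then $\rho$ is integrable by (\ref{eq:rho}). Whenever $\rho$ is integrable the second claim is immediate. The first holds because $Q(T)/T$ is the average over $z\in[0,T]$ of $2\int_0^z\rho$, which tends to $2c$. Also $c\ge0$, since $Q\ge0$.
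\end{proof}

\subsection{Proof of main results}

\begin{proof}[Proof of Theorems \ref{thm:fbm} and \ref{thm:bm}]
By Lemma~\ref{lem:clt}, $\mathcal L\lim_nY_n=Y$, where $Y$ is a mean zero Gaussian process. By (\ref{eq:vary}) its covariance is
\[
\nu(y_sy_t)=\tfrac12\bigl[Q(s)+Q(t)-Q(|t-s|)\bigr].
\]
Lemma~\ref{lem:var} and the regular variation of $b$ give $Q(Tt)/b(T)^2\to\sigma^2t^{2H}$ for each $t\ge0$. Thus the covariance of the mean zero Gaussian process $Y(T\cdot)/b(T)$ tends to that of $\sigma Z_H$, and so its finite-dimensional distributions converge.
\end{proof}

\section{Weak convergence}\label{sec:weak}

Each of the two limits holds in function space. Theorems~\ref{thm:first} and~\ref{thm:second} contain the remaining limit theorems of Rolls (2010), numbered 4.3, 5.1 and 5.2 there.

\subsection{Weak convergence as the arrival rate grows}

\begin{theorem}\label{thm:first}
As $n\to\infty$, $U_n$ converges weakly in $D[0,\infty)$ to an almost surely continuous, mean zero Gaussian process $Z$ with covariance $\rho(|t-s|)$. Consequently $Y_n$ converges weakly in $C[0,\infty)$ to $\int_0^{\cdot}Z(u)\,du$, which is a continuous version of $Y$.
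\end{theorem}

\begin{proof}
The finite-dimensional distributions of $U_n$ converge by Lemma~\ref{lem:clt} and (\ref{eq:covx}), and integration is a continuous map from $D[0,\infty)$ to $C[0,\infty)$. By (D), it suffices to fix $M$ and verify (\ref{eq:mod}) for $U_n$.

The path $u\mapsto x_u$ is a right-continuous step function with values in $\{0,-\mu_W,1-\mu_W\}$, so its jump sizes lie in a fixed finite set $A\subset[-1,1]$. For $a\in A$ and $k\ge1$, let $J_{a,k}\in(0,\infty]$ be the time of its $k$th jump of size $a$ after time 0, infinite if there is none. Then
\begin{equation}\label{eq:jumps}
x_t-x_0=\sum_{a,k}a\,\mathbf 1\{J_{a,k}\le t\}.
\end{equation}
We need two properties of the functions $m_{a,k}(t)=\nu(J_{a,k}\le t)$.

First, they are continuous. A jump at a given $t>0$ requires $\tau=t$, $\tau+v=t$ or a switch of $w$ at $t$. The first two events are $\nu$-null. So is the third, because a process with paths in $D[0,\infty)$ has at most countably many fixed discontinuities, and a stationary one therefore has none.

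Second,
\begin{equation}\label{eq:sum}
\sum_{a,k}\sqrt{m_{a,k}(M)}<\infty.
\end{equation}
Indeed, let $\kappa$ count the switches of $W$ in $(0,M]$. The start and end of a session add at most two jumps, so $m_{a,k}(M)\le(M+\mu_V)\Pp(\kappa\ge k-2)$. This decays geometrically in $k$: if $C_1,C_2,\ldots$ are the i.i.d.\ lengths of the on--off cycles after the first switch, then
\[
\Pp(\kappa>2j)\le\Pp(C_1+\cdots+C_j\le M)\le e^M\bigl(\E e^{-C_1}\bigr)^j.
\]

Let $N_{n,a,k}(t)$ be the number of sessions with $J_{a,k}\le t$. Each session supplies at most one point to this count. By the mapping theorem [Kingman (1993), Section 2.3], $N_{n,a,k}$ is a Poisson process, distributed as $\Pi(\lambda_nm_{a,k}(\cdot))$. Integrating (\ref{eq:jumps}) against $\nu$, which (\ref{eq:sum}) permits, gives $\sum_{a,k}a\,m_{a,k}(t)=0$ for $t\le M$. Summing (\ref{eq:jumps}) over sessions therefore yields
\begin{equation}\label{eq:series}
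U_n(t)-U_n(0)=\sum_{a,k}aR_{n,a,k}(t),\qquad\text{where }R_{n,a,k}=\frac{N_{n,a,k}-\lambda_nm_{a,k}}{\sqrt{\lambda_n}}.
\end{equation}

For fixed $a$ and $k$, the sequence $R_{n,a,k}$ satisfies (\ref{eq:mod}), by (P) and the uniform continuity of $m_{a,k}$ on $[0,M]$. Moreover, $R_{n,a,k}$ is a mean zero martingale in its own filtration, with variance $m_{a,k}(M)$ at time $M$. Doob's $L^2$ inequality gives
\[
\E\,\omega(R_{n,a,k},\delta)\le2\,\E\sup_{t\le M}|R_{n,a,k}(t)|\le4\sqrt{m_{a,k}(M)}.
\]
The terms of (\ref{eq:series}) are dependent, but only the triangle inequality and Markov's inequality are needed to combine them. For any $\ell$,
\[
\Pp\bigl(\omega(U_n,\delta)>2\varepsilon\bigr)\le\Pp\Bigl(\sum_{a}\sum_{k\le\ell}\omega(R_{n,a,k},\delta)>\varepsilon\Bigr)+\frac4\varepsilon\sum_a\sum_{k>\ell}\sqrt{m_{a,k}(M)}.
\]
The first term vanishes on letting $n\to\infty$ and then $\delta\to0$. By (\ref{eq:sum}), the second vanishes as $\ell\to\infty$.
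\end{proof}

\subsection{Weak convergence as the time scale grows}

\begin{theorem}\label{thm:second}
Under the hypotheses of Theorem~\ref{thm:fbm} or Theorem~\ref{thm:bm}, $Y(T\cdot)/b(T)$ converges weakly in $C[0,\infty)$ to $\sigma Z_H$ as $T\to\infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:var} there is a constant $K$ such that, for large $T$ and all $0\le h\le1$,
\begin{equation}\label{eq:linear}
Q(Th)\le2Th\int_0^T|\rho(u)|\,du\le Kh\,b(T)^2.
\end{equation}
An increment of $Y(T\cdot)/b(T)$ over an interval of length $h$ is thus a mean zero normal variable with variance at most $Kh$. Its fourth moment is at most $3K^2h^2$, and (C) applies.
\end{proof}

Rolls (2010) asks for a single limit in place of the iterated one. Under a fast growth condition, in the spirit of Mikosch et al.\ (2002), the estimates above already provide it.

\begin{corollary}\label{cor:joint}
Under the hypotheses of Theorem~\ref{thm:fbm} or Theorem~\ref{thm:bm}, let $T_n\to\infty$ with
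\[
\varepsilon_n=\frac{T_n}{\sqrt{\lambda_n}\,b(T_n)}\to0.
\]
Then $Y_n(T_n\cdot)/b(T_n)$ converges weakly in $C[0,\infty)$ to $\sigma Z_H$.
\end{corollary}

\begin{proof}
For a finite sum $f_n=\sum_j\theta_jy_{T_nt_j}/b(T_n)$ we have $\|f_n\|_\infty/\sqrt{\lambda_n}\le\varepsilon_n\sum_j|\theta_j|t_j\to0$. The proof of the main results shows that $\nu(f_n^2)\to\operatorname{Var}[\sigma\sum_j\theta_jZ_H(t_j)]$. So the finite-dimensional distributions converge by (\ref{eq:cf}).

Next take $f=(y_{T_n(t+h)}-y_{T_nt})/b(T_n)$ with $0\le h\le1$. For large $n$, $\nu(f^2)\le Kh$ by (\ref{eq:linear}), and $\|f\|_\infty/\sqrt{\lambda_n}\le\varepsilon_nh$. Reading off the cumulants from (\ref{eq:camp}),
\[
\E[S_n(f)^4]=3\nu(f^2)^2+\nu(f^4)/\lambda_n\le3K^2h^2+K\varepsilon_n^2h^3,
\]
and (C) applies again.
\end{proof}

\section{Conclusions}\label{sec:conc}

Random centering makes the workload a Poisson sum of mean zero contributions, one for each session. At high arrival rates such a sum is Gaussian and is determined by $\rho=r\bar G_I$. The two tail indices add in the Hurst parameter because $\rho$ is a product, and Brownian motion appears when that product is integrable. Apart from this covariance, the proofs use the on--off structure only through its stationarity, its two values and the geometric tail of its number of switches.

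The growth condition of Corollary~\ref{cor:joint} amounts to $\lambda_n\rho(T_n)\to\infty$ in the fBm case and to $\lambda_n/T_n\to\infty$ in the Brownian case. It is not claimed to be necessary. Slower growth, and the limits taken in the opposite order, are not treated here.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}\small
\item Billingsley, P. (1968). \textit{Convergence of Probability Measures}. New York: Wiley.
\item Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \textit{Regular Variation}. Cambridge: Cambridge Univ. Press.
\item Heath, D., Resnick, S. and Samorodnitsky, G. (1998). Heavy tails and long range dependence in on/off processes and associated fluid models. \textit{Mathematics of Operations Research} \textbf{23}, 145--165.
\item Kaj, I. and Taqqu, M. S. (2008). Convergence to fractional Brownian motion and to the Telecom process: The integral representation approach. \textit{Progress in Probability} \textbf{60}, 383--427. Basel: Birkh\"auser.
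\item Kingman, J. F. C. (1993). \textit{Poisson Processes}. Oxford: Oxford Univ. Press.
\item Leipus, R., Pilipauskait\.e, V. and Surgailis, D. (2021). Aggregation of network traffic and anisotropic scaling of random fields. arXiv:2112.01893.
\item Mikosch, T., Resnick, S., Rootz\'en, H. and Stegeman, A. (2002). Is network traffic approximated by stable L\'evy motion or fractional Brownian motion? \textit{Annals of Applied Probability} \textbf{12}, 23--68.
\item Mikosch, T. and Samorodnitsky, G. (2007). Scaling limits for cumulative input processes. \textit{Mathematics of Operations Research} \textbf{32}, 890--918.
\item Papoulis, A. (1971). High density shot noise and Gaussianity. \textit{Journal of Applied Probability} \textbf{8}, 118--127.
\item Rolls, D. A. (2010). Reduced long-range dependence combining Poisson bursts with on--off sources. \textit{Brazilian Journal of Probability and Statistics} \textbf{24}, 479--501. arXiv:1106.0617.
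\item Taqqu, M. S., Willinger, W. and Sherman, R. (1997). Proof of a fundamental result in self-similar traffic modeling. \textit{Computer Communication Review} \textbf{27}(2), 5--23.
\end{list}

\end{document}
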